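# A square-root law for underflow and safe pruning in the inexact Bregman proximal point method for unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact Bregman proximal point method for unbalanced optimal transport (IBPUOT) is designed to reach an exact, sparse plan without the underflow that limits the Scaling algorithm. However, its update is multiplicative, so an entry that is rounded or pruned to zero never returns. We ask how small an entry needed by the optimal plan can become along the way. We show that (1) after $k$ steps such an entry is at least $\exp(-O(\sqrt k))$, with only logarithmic dependence on the dimensions and the smallest optimal marginal, (2) this exponent is attained up to an absolute constant, (3) if numbers below $e^{-L}$ are set to zero, the worst-case final error is of order $1/L^2$ up to logarithmic factors, and (4) pruning at the square-root threshold is safe and removes every entry of reduced cost $S>0$ within $\tilde O(1/S^2+1/S)$ steps. The main counterexamples hold for any number of inner sweeps, including one.

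## 1 Introduction

Optimal transport compares two distributions of equal mass. Unbalanced optimal transport (UOT) allows different masses by replacing the marginal constraints with penalties. We consider the discrete problem

$$\min_{P\ge0}\ f(P):=\langle C,P\rangle+\lambda_1\mathrm{KL}(P\mathbf 1_m\,|\,a)+\lambda_2\mathrm{KL}(P^T\mathbf 1_n\,|\,b),\tag{1.1}$$

where $n,m\ge2$, $C\in\mathbb R_+^{n\times m}$, the vectors $a,b$ are positive, and $\mathrm{KL}(x|y)=\sum_i (x_i\log(x_i/y_i)-x_i+y_i)$.

The Scaling algorithm [2] solves an entropic regularization of (1.1) using the kernel $e^{-C/\epsilon}$. Let $e^{-L}$ be the smallest positive machine number, so that $L\approx745$ in double precision. The kernel is representable only if $\epsilon\ge\|C\|_\infty/L$. The usual error bound is linear in $\epsilon$, and so is at best of order $1/L$.

To avoid small $\epsilon$, Chen, Wang, Liu and Cui [1] proposed IBPUOT, following [3, 4]. Fix a moderate $\beta>0$, let $K=e^{-C/\beta}$, and start from $P^0=\mathbf 1_n\mathbf 1_m^T$ and $v=\mathbf 1_m$. Step $k$ forms $G=K\odot P^{k-1}$, performs sweeps

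$$u=\Big(\frac a{Gv}\Big)^{\frac{\lambda_1}{\lambda_1+\beta}},\qquad v=\Big(\frac b{G^Tu}\Big)^{\frac{\lambda_2}{\lambda_2+\beta}}\tag{1.2}$$

starting from the previous $v$, and outputs $\mathrm{Diag}(u)\,G\,\mathrm{Diag}(v)$. They prove an $O(1/k)$ rate in exact arithmetic and observe sparse plans and good numerical stability.

The $k$-th iterate, however, is a diagonal scaling of $e^{-kC/\beta}$. Its entries do underflow, and every zero is permanent. This is harmless only if the lost entries are not needed later. So how far can an entry of the optimal support sink before it recovers?

To our knowledge this question has not been studied. The closest results are the following.

- Schmitzer [5] truncates the kernel of the Scaling algorithm and rebuilds it as the potentials change.
- Hou, Tang and Toh [6] prove eventual identification of reduced-cost signs for a Bregman proximal method for constrained transport. Wrongly fixed entries are released by pricing.
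- Su, Fang and Kasai [7] delete entries of UOT permanently, using the duality gap and the local strong concavity of the dual. Let $p\le1/\max(n,m)$ be the smallest optimal marginal divided by the total mass. With an $O(1/k)$ gap, their safe ellipsoid has radius of order $(pk)^{-1/2}$. This guarantees removal of an entry of reduced cost $S$ after order $1/(pS^2)$ steps.

Our main estimate uses exponential weights in the manner of Davies' heat kernel bounds [8]. A related square-root loss, between local and global optimality, is known for graph densities [9].

Write $\lambda=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$ and $H=\log(1/p)$. Our contributions are as follows.

- We prove that at step $k$ every entry of the optimal support is at least $\exp\big(-B_0-\sqrt{8(\lambda k/\beta)H\log(nm)}\big)$, where $B_0$ is logarithmic (Theorem 3.2). The square-root term is optimal up to an absolute constant (Theorem 4.3).
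- We obtain a safe pruning rule whose threshold can be computed in advance. Its identification time has the factor $\log(1/p)$ in place of $1/p$ (Theorem 3.3).
- With underflow at $e^{-L}$, we bound the final error per unit mass by $O(\lambda H\log^2(nm)/L^2)$ plus an exponentially small term (Theorem 3.4). We construct instances with error $\Omega(\lambda\log^2(nm)/L^2)$ (Theorem 4.4).

Section 2 gives notation and preliminaries. Section 3 proves the positive results, and Section 4 studies their sharpness. Section 5 gives a small instance on which underflow causes failure.

## 2 Notation and preliminaries

We write $|x|$ for the sum of the entries of a nonnegative vector or matrix, and $f^*$ for the optimal value of (1.1).

We recall the first-order conditions. All optimal plans have the same positive marginals $r^*,c^*$, of total mass $M$. Define

$$\varphi=\lambda_1\log\frac a{r^*},\qquad \psi=\lambda_2\log\frac b{c^*},\qquad S_{ij}=C_{ij}-\varphi_i-\psi_j .$$

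Then $S\ge0$, and optimal plans are supported on the *tight* entries, those with $S_{ij}=0$. In particular, every row and column contains a tight entry. These conditions are also sufficient for optimality, including when (1.1) is restricted to a subset of the entries. Substitution gives

$$f(P)-f^*=\langle S,P\rangle+\lambda_1\mathrm{KL}(P\mathbf 1|r^*)+\lambda_2\mathrm{KL}(P^T\mathbf 1|c^*).\tag{2.1}$$

We assume $M\le nm$. Taking $P=0$ in (2.1) shows that $M\le\max(|a|,|b|)$, so this is a mild normalization. We put

$$H=\log\frac M{\min_{i,j}\{r_i^*,c_j^*\}},\qquad \tau_k=\frac{\lambda k}\beta .$$

**Definition 2.1 (run).** A *run* starts from $P^0=\mathbf 1_n\mathbf 1_m^T$. Step $k$ computes
$$Q^k=\mathrm{Diag}(u^k)(K\odot P^{k-1})\mathrm{Diag}(v^k),$$
with marginals $r^k,c^k$. It then obtains $P^k$ by *deleting* some entries of $Q^k$, that is, setting them to zero. Empty rows and columns are ignored.

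The *residual* $\varepsilon_k$ is the largest of the numbers
$$\Big|\log u_i^k-\frac{\lambda_1}\beta\log\frac{a_i}{r_i^k}\Big|,\qquad \Big|\log v_j^k-\frac{\lambda_2}\beta\log\frac{b_j}{c_j^k}\Big| .$$
The run is *exact* if all residuals vanish. It is a *threshold run* if each step deletes precisely the entries below some threshold, which may depend on the step.

The sweeps (1.2) converge to the exact step [2], so any positive tolerance on $\varepsilon_k$ can be met. The definition models both underflow and deliberate pruning. We do not model relative rounding errors.

**Lemma 2.1.** *Suppose step $k$ is exact.*

1. *For every plan $P$ supported in the support of $P^{k-1}$,*
$$f(Q^k)\le f(P)+\beta\big(\mathrm{KL}(P|P^{k-1})-\mathrm{KL}(P|Q^k)\big).\tag{2.2}$$
*In particular, $f(Q^k)\le f(P^{k-1})$.*
2. *Multiplying $P^{k-1}$ by $t>0$ multiplies $Q^k$ by $t^q$, where $q=\beta/(\beta+\lambda_1+\lambda_2)$.*

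*Proof.* Zero residual is the optimality condition for minimizing $f+\beta\mathrm{KL}(\cdot|P^{k-1})$. So (2.2) follows from [1, Lemma 3.1] with zero error, applied to the surviving entries. For the second claim, multiply $u^k$ by $t^{-q\lambda_1/\beta}$ and $v^k$ by $t^{-q\lambda_2/\beta}$. ∎

The next lemma reduces inexact runs to exact ones.

**Lemma 2.2.** *Suppose $\sum_k\varepsilon_k\le E$. Let $\bar Q^k$ be the exact run that deletes the same entries at the same steps. Then*
$$e^{-2E}\bar Q^k\le Q^k\le e^{2E}\bar Q^k .$$
*Moreover, $f(P^k)\to f_\infty$, the minimum of $f$ over plans supported on the entries that are never deleted.*

*Proof.* Let $\delta_k$ be the largest absolute value of $\sum_{l\le k}\log(u_i^l/\bar u_i^l)$ and $\sum_{l\le k}\log(v_j^l/\bar v_j^l)$ over nonempty rows and columns. Suppose it is attained at row $i$ with positive sign; the other cases are symmetric. Then $Q_{ij}^k\ge\bar Q_{ij}^k$ for all $j$, so $r_i^k\ge\bar r_i^k$ and $\log u_i^k\le\log\bar u_i^k+\varepsilon_k$. Hence $\delta_k\le\delta_{k-1}+\varepsilon_k$, which proves the first claim.

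Now take $k_0$ after the last deletion and apply the same argument starting from $P^{k_0}$. The iterates stay within factors $\exp(\pm2\sum_{k>k_0}\varepsilon_k)$ of an exact sequence, whose values tend to $f_\infty$ by (2.2). Since $f$ is continuous and coercive, letting $k_0\to\infty$ proves the second claim. ∎

## 3 A safe pruning rule for IBPUOT

In Section 3.1 we state the rule. In Section 3.2 we prove the estimate behind it and apply it to pruning and to underflow. Throughout this section, $\sum_k\varepsilon_k\le E<\infty$.

### 3.1 Pruned IBPUOT

Define

$$B_0=\log\frac{nm}M+2H+2E,\qquad B_k=B_0+\sqrt{8\tau_kH\log(nm)} .\tag{3.1}$$

> **Algorithm 1 (pruned IBPUOT)**
>
> Set $K=e^{-C/\beta}$, $P^0=\mathbf 1_n\mathbf 1_m^T$ and $v=\mathbf 1_m$. Choose positive tolerances with sum at most $E$. For $k=1,2,\dots$:
>
> 1. Set $G=K\odot P^{k-1}$, and repeat (1.2) until the residual meets the $k$-th tolerance.
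> 2. Set $Q^k=\mathrm{Diag}(u)\,G\,\mathrm{Diag}(v)$.
> 3. Obtain $P^k$ by deleting the entries of $Q^k$ that are smaller than $e^{-B_k}$.

In (3.1) one may replace $H$ by an upper bound and $M$ by a lower bound, and Theorem 3.3 then holds with these values. The data provide such bounds:

$$H\le\max\Big\{\log\frac{|a|}{\min a}+\frac{\|C\|_\infty}{\lambda_1},\ \log\frac{|b|}{\min b}+\frac{\|C\|_\infty}{\lambda_2}\Big\},\qquad M\ge\min(|a|,|b|)\,e^{-\frac{\|C\|_\infty}{\lambda_1+\lambda_2}} .$$

The first holds because every row and column has a tight entry, so $\varphi$ and $\psi$ each oscillate by at most $\|C\|_\infty$. For the second, combine $M\ge|a|e^{-\max\varphi/\lambda_1}$ and $M\ge|b|e^{-\max\psi/\lambda_2}$ with $\max\varphi+\max\psi\le\|C\|_\infty$.

### 3.2 Convergence analysis of pruned IBPUOT

For an exact run, define
$$U^k=\sum_{l=1}^k\Big(\log u^l-\frac\varphi\beta\Big),\qquad V^k=\sum_{l=1}^k\Big(\log v^l-\frac\psi\beta\Big).$$
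On the support of $P^{k-1}$ we have

$$Q_{ij}^k=\exp\big(U_i^k+V_j^k-kS_{ij}/\beta\big).\tag{3.2}$$

So we need lower bounds on $U^k$ and $V^k$. The following lemma shows that their lower tails are sub-Gaussian.

**Lemma 3.1 (exponential moment bound).** *Consider an exact run that deletes no tight entry before step $k$. Then $|Q^k|\le nm$, and for every $\theta\in[0,1]$,*

$$\sum_ir_i^*e^{-\theta U_i^k}\le M\Big(\frac{nm}M\Big)^{\frac{\theta\lambda_1}{\lambda_1+\lambda_2}}\exp\big(\theta^2\tau_k\log n\big).\tag{3.3}$$

*Proof.* Put $\ell_1=\lambda_1/\beta$, $\ell_2=\lambda_2/\beta$, $Q^0=P^0$, and
$$w_i^l=e^{-\theta U_i^l},\qquad A_l=\sum_ir_i^*w_i^l,\qquad X_l=\sum_ir_i^lw_i^l .$$
Thus $A_0=M$ and $X_0=nm$. Fix $1\le l\le k$ and drop the superscript $l$. By exactness,
$$x:=U^l-U^{l-1}=\ell_1\log\frac{r^*}r,\qquad y:=V^l-V^{l-1}=\ell_2\log\frac{c^*}c .$$

First, we have $A_{l-1}=\sum_ir_i^*w_i(r_i/r_i^*)^{-\theta\ell_1}$. Jensen's inequality with weights $r_i^*w_i/A_l$ gives

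$$\log\frac{A_l}{A_{l-1}}\le\theta\ell_1\log\frac{X_l}{A_l}.\tag{3.4}$$

Second, let $P^*$ be optimal, and suppose $P_{i'j}^*>0$ and $Q_{ij}>0$. The entry $(i',j)$ is tight and has not been deleted, and $S_{ij}\ge0$. So (3.2) gives
$$e^{U_{i'}-U_i}\le Q_{i'j}/Q_{ij}\le c_j/Q_{ij},$$
that is, $w_i\le w_{i'}(c_j/Q_{ij})^\theta$. By concavity of $t\mapsto t^{1-\theta}$,
$$\sum_i\frac{Q_{ij}}{c_j}w_i\le w_{i'}\sum_{i:\,Q_{ij}>0}\Big(\frac{Q_{ij}}{c_j}\Big)^{1-\theta}\le n^\theta w_{i'} .$$
Multiplying by $P_{i'j}^*$ and summing over $i'$ and $j$, we obtain

$$\sum_{i,j}Q_{ij}w_i\frac{c_j^*}{c_j}\le n^\theta A_l .\tag{3.5}$$

Third, let $\mathbb E$ denote expectation under the probability weights $Q_{ij}w_i/X_l$. Since $Q_{ij}^{l-1}\ge P_{ij}^{l-1}\ge Q_{ij}e^{-x_i-y_j}$, we have
$$X_{l-1}/X_l\ge\mathbb E\,e^{-(1-\theta)x_i-y_j}\ge e^{-(1-\theta)\mathbb Ex_i-\mathbb Ey_j}.$$
Concavity of the logarithm gives $\mathbb Ex_i\le\ell_1\log(A_l/X_l)$. Together with (3.5), it also gives $\mathbb Ey_j\le\ell_2\log(n^\theta A_l/X_l)$. Therefore

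$$\log\frac{X_l}{X_{l-1}}\le\big((1-\theta)\ell_1+\ell_2\big)\log\frac{A_l}{X_l}+\theta\ell_2\log n .\tag{3.6}$$

Now let $\sigma=\theta\ell_1/(\ell_1+\ell_2)$ and $Z_l=A_l^{1-\sigma}X_l^\sigma$. Add $1-\sigma$ times (3.4) to $\sigma$ times (3.6). The terms in $\log(X_l/A_l)$ cancel, leaving
$$\log(Z_l/Z_{l-1})\le\sigma\theta\ell_2\log n=\theta^2(\lambda/\beta)\log n .$$

If $X_l\ge A_l$, then $A_l\le Z_l$. Otherwise $A_l\le A_{l-1}$ by (3.4). Since $A_0\le Z_0$, it follows that
$$A_k\le\max_{l\le k}Z_l\le Z_0\exp(\theta^2\tau_k\log n),$$
which is (3.3).

Finally, (3.6) with $\theta=0$ gives $|Q^l|\le\max(|Q^{l-1}|,M)$. Hence $|Q^k|\le nm$. ∎

**Theorem 3.2 (square-root law).** *If no tight entry is deleted before step $k$, then $Q_{ij}^k\ge e^{-B_k}$ for every tight entry $(i,j)$.*

*Proof.* Let $U^k,V^k$ belong to the exact run of Lemma 2.2. Keeping one term of (3.3) gives
$$-U_i^k\le\frac{\lambda_1}{\lambda_1+\lambda_2}\log\frac{nm}M+\frac H\theta+\theta\tau_k\log n .$$
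For $1/\theta=1+\sqrt{\tau_k\log n/H}$, the last two terms sum to at most $H+2\sqrt{\tau_kH\log n}$. The same argument bounds $-V_j^k$, with $\lambda_2$ and $m$ in place of $\lambda_1$ and $n$. Since $\sqrt{\log n}+\sqrt{\log m}\le\sqrt{2\log(nm)}$, we get

$$U_i^k+V_j^k\ge-B_k+2E\qquad\text{for all }i,j.\tag{3.7}$$

The claim follows from (3.2) and Lemma 2.2. ∎

Non-tight entries decay linearly in the exponent, so the threshold eventually separates them from the tight ones.

**Theorem 3.3 (safe pruning).** *Algorithm 1 never deletes a tight entry, and $f(P^k)\to f^*$. An entry with $S_{ij}>0$ is zero in $P^k$ whenever*

$$k>\max\Big\{\frac{128\,\beta\lambda H\log(nm)}{S_{ij}^2},\ \frac{4\beta(B_0+\log(nm))}{S_{ij}}\Big\}.$$

*Proof.* Theorem 3.2 and induction show that tight entries survive. Lemma 2.2 then gives convergence to $f^*$.

For the last claim, choose tight entries $(i,j')$ and $(i',j)$. In the exact run both are at most $nm$. By (3.7),
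$$U_i^k+V_j^k=(U_i^k+V_{j'}^k)+(U_{i'}^k+V_j^k)-(U_{i'}^k+V_{j'}^k)\le2\log(nm)+B_k-2E .$$
Thus $\log Q_{ij}^k\le2\log(nm)+B_k-kS_{ij}/\beta$, which is less than $-B_k$ for the stated $k$. ∎

We next consider a fixed threshold. Tight entries may now be lost, but only after the objective is already close to optimal.

**Theorem 3.4 (accuracy under underflow).** *Let $L>B_0$, and suppose that a run deletes only entries smaller than $e^{-L}$. Then no tight entry is deleted at any step*
$$k\le k_*:=\frac{\beta(L-B_0)^2}{8\lambda H\log(nm)},$$
*and*
$$\lim_{k\to\infty}f(P^k)-f^*\le\frac{8\lambda MH\log^2(nm)}{(L-B_0)^2}+2(\lambda_1+\lambda_2)\,nm\sqrt M\,e^{E-L/2}.$$

*Proof.* For $k\le k_*$ we have $B_k\le L$, so the first claim follows from Theorem 3.2 by induction.

Let $\tilde Q^k=(M/nm)^{q^k}\bar Q^k$. By Lemma 2.1, this is an exact sequence with the same deletions, started from $\tilde P^0=(M/nm)\mathbf 1\mathbf 1^T$. Its deleted entries are at most $e^{2E-L}$. An optimal plan $P^*$ satisfies $\mathrm{KL}(P^*|\tilde P^0)\le M\log(nm)$.

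Deleting non-tight entries does not increase $\mathrm{KL}(P^*|\cdot)$. We may therefore sum (2.2) over $k\le\lfloor k_*\rfloor+1$, which yields a step $k$ with
$$f(\tilde Q^k)-f^*\le\beta M\log(nm)/k_* .$$
The right side is the first term of the claimed bound.

Later proximal steps do not increase $f$, so only deletions remain to be considered. Suppose an entry of size $\mu$ is deleted from a row $i$ of mass $r$. The function $g(r)=r\log(r/r_i^*)-r$ is convex, so
$$g(r-\mu)-g(r)\le g(0)-g(\mu)=\mu\big(1+\log(r_i^*/\mu)\big)\le2\sqrt{\mu M}.$$
The same holds for its column. By (2.1) and $S\ge0$, each deletion raises $f$ by at most $2(\lambda_1+\lambda_2)\sqrt M\,e^{E-L/2}$. There are at most $nm$ deletions. This bounds $f_\infty$, and Lemma 2.2 completes the proof. ∎

**Remark 3.1.** Underflow in the product $K\odot P^k$ has the same effect as deleting an entry of $P^k$ smaller than $e^{-L+\|C\|_\infty/\beta}$. It is covered by replacing $L$ with $L-\|C\|_\infty/\beta$.

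**Remark 3.2.** One exact step with $\beta=\epsilon$ solves the entropic UOT problem. The bounds above give $|U_i^1|\le B_1+\log(nm)$, that is,
$$\|\epsilon\log u-\varphi\|_\infty\le\sqrt{8\lambda\epsilon H\log(nm)}+\epsilon\big(B_0+\log(nm)\big)\qquad\text{for all }\epsilon>0 .$$
This explicit bound complements the asymptotic rate $O(\epsilon)$ of [10], whose constant depends on the instance.

## 4 Sharpness of the square-root law

In Section 4.1 we construct an instance with a cycle of many slightly cheap entries and one expensive entry. The expensive entry is needed at the optimum. In Section 4.2 we show that it decays for a long time, while the cheap entries carry too little mass to affect the scalings.

### 4.1 The instance

Fix $\beta,\lambda_1,\lambda_2$, and put $\kappa_i=\beta/\lambda_i$. The constants $C_0,N_0$ and those in $O(\cdot)$ depend only on $\kappa_1,\kappa_2$. We enlarge $N_0$ when necessary.

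Take integers $R\ge1$, $N\ge2$ and a real number $h\in[1,R]$. Rows and columns are indexed by pairs $(s,i)$ with $-R\le s\le R$ and $1\le i\le N$, so $n=m=(2R+1)N$. We call $s$ the *block*. Set

$$\mu_s=\frac{e^{-h|s|/R}}{\sum_te^{-h|t|/R}},\qquad \gamma=\frac{\lambda h}{16R^2},\qquad a_{(s,i)}=e^{\gamma/\lambda_1}\frac{\mu_s}N,\qquad b_{(s,i)}=\frac{\mu_s}N .$$

The cost from row $(s,i)$ to column $(t,j)$ is $\gamma+D$, where

$$D=\begin{cases}0,&t=s\quad\text{(diagonal-block entries)},\\ -\gamma,&t=s+1,\ j=i\quad\text{(forward entries)},\\ R\gamma,&s=R,\ t=-R,\ j=i\quad\text{(return entries)},\\ 2R\gamma+\beta\big(C_0(h+1)+\log n\big),&\text{otherwise}.\end{cases}$$

The constant $C_0$ is fixed in the proof of Lemma 4.2. The instance is invariant under simultaneous permutations of the second indices. Hence $\varphi$, $\psi$ and all scalings in a threshold run are constant on blocks.

**Lemma 4.1.**

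1. *Every plan that vanishes on the return entries satisfies $f-f^*\ge\mu_RR\gamma/2$. In particular, the return entries are tight.*
2. *We have $|\log M|\le1/8$ and $h\le H\le h+\log n+1/4$.*

*Proof.* (1) Let $\alpha_s=\gamma s+\alpha_0$, and put $\hat r_s=\mu_se^{-\alpha_s/\lambda_1}$ and $\hat c_s=\mu_se^{\alpha_s/\lambda_2}$. By continuity we can choose $|\alpha_0|\le R\gamma$ so that $\sum\hat r_s=\sum\hat c_s$. Since $|\alpha_s|/\lambda\le h/(8R)\le1/8$,
$$|\hat r_s-\hat c_s|\le e^{1/8}\mu_s\,h/(8R).$$

Let $J_s=\sum_{t\le s}(\hat r_t-\hat c_t)$. The summands change sign once, from positive to negative, so $J_s\ge0$ and $J_R=0$. The mass of $\mu$ from $s$ outward to the nearer end is at most $\mu_s/(1-e^{-h/R})\le2R\mu_s/h$. Hence $J_s\le e^{1/8}\mu_s/4$, and
$$d_s:=\hat r_s-J_s\ge\mu_s/2 .$$

Spread mass $d_s$ evenly over diagonal block $s$, and mass $J_s$ evenly over the forward entries leaving it. This plan has block marginals $\hat r,\hat c$. Its potentials are $\gamma+\alpha_s$ and $-\alpha_t$, so its reduced costs are $D-\gamma(s-t)$. These vanish on its support and are nonnegative except on the return entries. The plan is therefore optimal among plans that avoid the return entries.

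Now remove mass $\mu_R/2$ from each diagonal block. Add the same mass to each of the $2R$ groups of forward entries and to the group of return entries. The marginals are unchanged, and the cost falls by $\mu_RR\gamma/2$. So every optimal plan uses a return entry, and by symmetry all return entries are tight.

(2) Now write the optimal potentials as $\gamma+\alpha_s$ and $-\alpha_t'$. The optimal block marginals are $\mu_se^{-\alpha_s/\lambda_1}$ and $\mu_te^{\alpha_t'/\lambda_2}$. The condition $S\ge0$ gives $\alpha_s\le\alpha_s'$.

Take $0<z<\max\alpha'$. The set $I=\{s:\alpha_s>z\}$ is contained in the nonempty set $I'=\{t:\alpha_t'>z\}$. The column mass of $I'$ exceeds $\mu(I')$, while the row mass of $I$ is at most $\mu(I)$. So some tight entry joins a row block $s\notin I$ to a column block $t\in I'$.

This entry has $D=\alpha_s-\alpha_t'<0$. It is therefore a forward entry, and $z\in[\alpha_s,\alpha_s+\gamma)$. Thus $2R$ intervals of length $\gamma$ cover $(0,\max\alpha')$, and $\max\alpha'\le2R\gamma$. The same argument with sublevel sets gives $\min\alpha\ge-2R\gamma$.

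Since $2R\gamma\le\lambda/8$, every optimal marginal in block $s$ is within a factor $e^{1/8}$ of $\mu_s/N$. The claims follow from $e^{-h}/(2R+1)\le\mu_R\le e^{-h}$. ∎

### 4.2 Analysis of IBPUOT on the instance

Here each step may use any positive number of sweeps (1.2), or their limit. We assume nothing about the residuals.

**Lemma 4.2.** *Suppose $N\ge N_0$ and $T:=\beta\log N/(2\gamma)\le N^{1/3}$. In every threshold run and for every $1\le k\le T$, the return entries of $Q^k$ are at most $\exp(-kR\gamma/(2\beta))$.*

*Proof.* The return entries are equal, and the claim is trivial after they are deleted. We follow the run up to that time.

Define the *leak* of a row or column as the logarithm of the ratio of its sum to the sum of its diagonal-block entries, under the current scalings. Put $\eta=N^{-1/3}$, so that $k\eta\le1$. We prove by induction over half-sweeps that all leaks lie in $[0,\eta]$ and that no diagonal-block entry has been deleted.

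*The recursion within a block.* Let the entries of diagonal block $s$ of $Q^k$ be $\mu_se^{z_s^k}/N^2$, with $z_s^0=\log(N^2/\mu_s)>0$. Put $x_s=\log u_s-\gamma/\beta$ and $y_s=\log v_s$. During step $k$, the updates (1.2) read
$$(1+\kappa_1)x_s=-z_s^{k-1}-y_s-e_s,\qquad(1+\kappa_2)y_s=-z_s^{k-1}-x_s-e_s',$$
where $e_s,e_s'$ are the leaks.

Let $\omega=1/((1+\kappa_1)(1+\kappa_2))$, and let $y_s^{k-1}$ be the final value from the previous step, with $y_s^0=0$. After $l$ sweeps,
$$y_s=\omega^ly_s^{k-1}-(1-\omega^l)\frac q{\kappa_2}z_s^{k-1}+O(\eta).$$
At the end of the step, $z_s^k=z_s^{k-1}+x_s+y_s=-\kappa_2y_s^k+O(\eta)$.

Up to $O(\eta)$, the first step therefore multiplies $z_s$ by $(1-\omega^l)q$, and each later step multiplies it by $\omega^l+(1-\omega^l)q$. Both factors are at most $\rho:=\omega+(1-\omega)q<1$. Hence

$$z_s^k=\xi_kz_s^0+O(\eta),\qquad0\le\xi_k\le\rho^k,\tag{4.1}$$

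where $\xi_k$ does not depend on $s$.

Likewise, every value of $x_s$ or $y_s$ during step $k$ equals $\xi z_s^0+O(\eta)$, with a coefficient $\xi=O(\rho^k)$ independent of $s$. Summing over steps, the accumulated logarithmic row scalings of blocks $s$ and $t$, including the current values, differ by at most

$$C_0\big(|\log(\mu_s/\mu_t)|+k\eta\big).\tag{4.2}$$

The same holds for the column scalings. The constant $C_0$ comes only from this recursion and does not depend on the costs. We take it to be at least twice the implied constant in (4.1).

*The leaks stay small.* By (4.2), a forward or return entry is at most $e^{2C_0+k\gamma/\beta}\le e^{2C_0}\sqrt N$ times a diagonal-block entry of its row or column. For any other entry outside the diagonal blocks, this ratio is at most $1/n$. Every row and column has $N$ diagonal-block entries and exactly one forward or return entry. So the next leak is at most $(e^{2C_0}\sqrt N+1)/N$, which is at most $\eta$ for $N\ge N_0$.

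*The return entries are deleted first.* By (4.1), the entries of diagonal block $s$ equal
$$g_s=\exp\big(-(1-\xi_k)z_s^0+O(\eta)\big).$$
Since $0<z_s^0\le z_R^0$, we have $g_R\le e^{C_0\eta}\min(1,\min_sg_s)$. Since $\mu_R=\mu_{-R}$, (4.2) bounds each return entry by $g_R\exp(C_0k\eta-kR\gamma/\beta)$.

Also $\gamma/\beta=\log N/(2T)\ge4C_0\eta$ for $N\ge N_0$. Each return entry is therefore at most
$$e^{-kR\gamma/(2\beta)}\min\big(1,\min_sg_s\big).$$
This is the claimed bound. It also shows that a threshold which keeps the return entries keeps all diagonal-block entries, which closes the induction. ∎

We can now match the exponent of Theorem 3.2.

**Theorem 4.3.** *Let $k,N$ be positive integers and $h$ a real number with*
$$N\ge\max(N_0,64k^3),\qquad\log N\le h\le\frac{\tau_k}{8\log N}.$$
*There is an instance with $N\le n=m\le N^2$ and $h\le H\le4h$ on which, without deletions, a tight entry of $Q^k$ is at most*
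$$\exp\Big(-\tfrac1{256}\sqrt{8\tau_kH\log(nm)}\Big).$$
*On this instance, every threshold run whose threshold at step $k$ exceeds this number has $\liminf_lf(P^l)>f^*$.*

*Proof.* Let $R_0=\sqrt{\tau_kh/(8\log N)}$ and $R=\lceil R_0\rceil$. Then $h\le R_0\le R\le2R_0$. We have $T=k(R/R_0)^2\in[k,4k]$, so Lemma 4.2 applies.

Since $R\le\tau_k=O(N^{1/3})$, we have $n\le N^2$ for $N\ge N_0$. Thus $\log(nm)\le4\log N$, and Lemma 4.1 gives $h\le H\le4h$. Hence
$$\frac{kR\gamma}{2\beta}=\frac{\tau_kh}{32R}\ge\frac{\sqrt{8\tau_kh\log N}}{64}\ge\frac{\sqrt{8\tau_kH\log(nm)}}{256}.$$
Both claims follow from Lemmas 4.1 and 4.2. ∎

**Theorem 4.4 (error caused by underflow).** *Let $N\ge N_0$ and $\log N\le L\le N^{1/6}$. There is an instance with*
$$N\le n=m\le N^2,\qquad|\log M|\le\tfrac18,\qquad H\le\log n+2,\qquad\|C\|_\infty/\beta=O(\log N),$$
*on which every run with the constant threshold $e^{-L}$ satisfies, for all large $k$,*
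$$f(P^k)-f^*\ge\frac{\lambda\log^2N}{22000\,L^2}.$$

*Proof.* Take $h=1$ and $R=\lfloor8L/\log N\rfloor+1\le9L/\log N$. The stated properties of the instance follow from its definition and Lemma 4.1.

For $N\ge N_0$, the number $T=8\beta R^2\log N/\lambda$ lies in $[1,N^{1/3}]$. At the step $k=\lfloor T\rfloor\ge T/2$ we have
$$kR\gamma/(2\beta)\ge R\log N/8>L .$$
By Lemma 4.2, the return entries are deleted by this step. Since $\mu_R\ge1/(3eR)$, Lemma 4.1 bounds every later error from below by $\lambda/(96eR^2)$, which gives the claim. ∎

When $L$ exceeds a large multiple of $\log N$, no entry of the kernel $K$ underflows in this instance. The failure then comes entirely from the iterates. In this range, the bounds of Theorems 3.4 and 4.4 differ in order by the single factor $H\approx\log n$.

**Remark 4.1.** The error is caused by permanent zeros. As with the fixed-share update of online learning [11], it can be avoided by keeping all entries positive. Take exact steps and set $P^k=\max(Q^k,e^{-L})$. This raises $\mathrm{KL}(P^*|\cdot)$ by at most $nm\,e^{-L}$ per step, so (2.2) gives
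$$\min_{l\le k}f(Q^l)-f^*\le\beta\,\mathrm{KL}(P^*|P^0)/k+\beta\,nm\,e^{-L}.$$
The price is that the iterates stay dense.

## 5 A small example

The instances of Section 4 are large. For exact steps, dimension $2L$ already suffices for failure. For the exponent range of double precision, this is about $1500$.

Let $L\ge20$ be an integer, and set
$$n=m=2L,\qquad a=b=(1,3,\dots,3),\qquad T=\lceil1.4\cdot10^5n^2\beta/\lambda\rceil,\qquad\gamma=\beta/(20T).$$
Let $C_{ss}=0$ and $C_{s,s+1}=\gamma$, with indices taken modulo $n$. Let all other costs exceed $\beta L$. The kernel underflows at those entries, so we treat them as deleted from the start. The unique optimal plan is $P^*=\mathrm{Diag}(a)$, and $f^*=0$.

**Proposition 5.1.** *The exact run with threshold $e^{-L}$ deletes the entry $(1,1)$ by step $T$. From then on, $f(P^k)\ge0.98\,n\gamma$, which is of order $\lambda M/L^2$ as $L\to\infty$.*

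*Proof.* For a plan $P$ on the $2n$ remaining entries, with marginals $r,c$, write
$$x_s=P_{s,s+1},\qquad y_s=P_{ss},\qquad\Delta=\|r-a\|_1+\|c-a\|_1 .$$
We have $x_1=r_1-y_1$ and $x_s-x_{s-1}=r_s-c_s$. It follows that

$$|x_s-1+y_1|\le\Delta\quad\text{for all }s,\qquad y_s\ge2-2\Delta\quad\text{for }s\ne1.\tag{5.1}$$

Pinsker's inequality states that $\|r-a\|_1^2\le2\max(|r|,|a|)\,\mathrm{KL}(r|a)$. Applying it at distance $1/100$ from $a$ and using convexity, we get

$$\Delta>1/50\quad\Longrightarrow\quad f(P)\ge10^{-4}\lambda/(6n)>2.3\,n\beta/T=46\,n\gamma.\tag{5.2}$$

Let $W$ be the plan with all $x_s=1$, with $y_1=0$, and with $y_s=2$ for $s\ne1$. Then $f(W)=n\gamma$ and $\mathrm{KL}(W|P^0)\le0.39n+1$. For $k\le T$, up to and including the step of the first deletion, (2.2) gives
$$\mathrm{KL}(W|Q^k)\le0.39n+1+Tn\gamma/\beta=0.88L+1 .$$
So on the support of $W$, every entry of $Q^k$ is at least $e^{-0.88L-2}>e^{-L}$. A first deletion by step $T$ can therefore only be that of $y_1$.

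Suppose nothing is deleted before step $T$. Since $\mathrm{KL}(P^*|P^0)\le2.3n$, Lemma 2.1 gives $f(Q^T)\le2.3\,n\beta/T$. Hence $\Delta\le1/50$ for $Q^T$, by (5.2). As $Q^T$ is a diagonal scaling of $e^{-TC/\beta}$, we have $\prod_sy_s=e^{n/20}\prod_sx_s$. By (5.1),
$$y_1\le e^{n/20}\,1.02^n\,1.96^{-(n-1)}\le1.96\,e^{-1.2L}<e^{-L},$$
so $y_1$ is deleted at step $T$.

Finally, consider any plan with $y_1=0$. If $\Delta\le1/50$, then all $x_s\ge0.98$ by (5.1), so $f\ge0.98\,n\gamma$. Otherwise (5.2) applies. ∎

## 6 Conclusion

In IBPUOT, an entry needed at the optimum can sink to $\exp\big(-\Theta(\sqrt{(\lambda k/\beta)H\log(nm)})\big)$ and no further. This determines the safe threshold for permanent pruning, up to an absolute constant in the exponent. It also shows that an exponent range $L$ yields a worst-case accuracy of order $1/L^2$ up to logarithms, compared with the usual $1/L$ guarantee for the unstabilized Scaling algorithm.

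Two points remain open. Our upper and lower bounds on the final error differ by the factor $H$. Our positive results also require summable residuals, whereas the counterexamples of Section 4 cover one sweep per step as well.
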